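\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf The Lipschitz Margin of Boundary Observers for\\ Semilinear Wave Equations on a Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a semilinear wave equation on the $n$-D unit hypercube, with a Dirichlet condition on the faces through the origin and velocity measurements on the opposite, Neumann, faces. The nonlinearity may depend on space and time. How large a Lipschitz constant does the Luenberger observer with boundary gain $k$ tolerate? The known Linear Matrix Inequalities (LMIs) certify less than $\pi/4$ in every dimension. We prove that, for all $n$ and all constant $k>0$, the true margin equals
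$\log\big(1+n^{3/2}k/(1+nk^2)\big)$
up to absolute constant factors. Thus it grows like $\log n$ for every fixed gain, and no bounded nonnegative space-dependent gain improves this order. The proof contains a converse to the circle criterion: for the observer error the criterion is conservative by a factor of at most $4$. For $n^{-1/2}\le k\le1$ and Lipschitz constants below a small multiple of $\log(1+n)$, forward and backward observers recover the initial state from a time interval of length $O(\sqrt n\log\log n)$.
\end{abstract}

\section{Introduction}

The initial state of a vibrating system can be reconstructed from a finite record of its output by running an observer alternately forward and backward in time \cite{RTW}. For semilinear wave equations, LMI conditions for the convergence of such observers were obtained by Fridman \cite{F13} in 1-D and by Fridman and Terushkin \cite{FT} on the $n$-D unit hypercube. In \cite{FT} the nonlinearity satisfies $|f_z|\le g_1$, the output error is injected through the boundary with a gain $k$, and the LMIs are feasible when $g_1$ is small. This leaves open how large $g_1$ may really be. We call the threshold the \emph{Lipschitz margin} $g^*$. The LMIs of \cite{FT} require $g_1<\pi/4$ for all $n$ and $k$, and $g_1=O(n^{-1/2})$ for $k=1$ (Remark~\ref{rem:LMI}). The evident upper bound on $g^*$ is the first eigenvalue $\pi^2n/4$ of the hypercube.

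We show that neither of these gives the right order. For all $n\ge1$ and all constant $k>0$,
\begin{equation}\label{main}
c\log(1+N)\le g^*\le C\log(1+N),\qquad N=\frac{n^{3/2}k}{1+nk^2},
\end{equation}
with absolute constants $c,C>0$. Moreover, $g^*\le C\log(1+n)$ for every bounded gain $k(x)\ge0$ (Theorem~\ref{thm:log}). Below a fixed fraction of the margin we estimate the decay rate and the observation time. Above a fixed multiple of it, a forward and backward cycle can amplify the error without bound as the interval grows (Theorem~\ref{thm:alg}). The negative results concern the observer, and not the observability of the plant.

The first step is to compare $g^*$ with the bound $r$ given by the circle (small-gain) criterion. The inequality $g^*\ge r$ is classical \cite{HP}. Necessity of small-gain conditions is known for complex perturbations and for time-varying perturbations with memory \cite{HP,MT}, whereas here the perturbation is multiplication by a real function. For one damped oscillator, Haraux \cite{Har} gave a stability condition and showed that it cannot be improved by more than a factor $\pi/2$. Growing waves produced by time-periodic potentials were constructed in \cite{CPR}. We prove $g^*\le4r$, using a destabilizing coefficient that depends on time only (Theorem~\ref{thm:circle}).

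The second step is to find the order of $r$, which is the inverse of the largest norm of a Helmholtz resolvent with an impedance condition. On a fixed domain the dependence of such resolvents on the frequency is well understood, see e.g.\ \cite{BSW}. We need their dependence on the dimension and on the gain, for which we know of no earlier sharp result. We reduce the problem to the $n$-th tensor power of a 1-D Schr\"odinger semigroup. The logarithm in \eqref{main} then comes from the cost $\ee^{C/\tau}$ of observing a Schr\"odinger equation in a short time $\tau$. This cost is known from \cite{M04,TT}; we prove the version we need, which is uniform in the impedance. We also borrow the passage from resolvent inequalities to observability \cite{BZ,M05}, operator continued fractions \cite{Ris}, and the antilinear (Takagi) eigenvalue problem for complex symmetric operators \cite{GP}.

\medskip\noindent
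\emph{Notation:} $\ip\cdot\cdot$ and $\|\cdot\|$ are the inner product (linear in the first argument) and the norm of a complex $L^2$ space; $\|\cdot\|$ is also the operator norm. The transpose of an operator $X$ is defined by $X^Th=\overline{X^*\bar h}$, and $X$ is \emph{complex symmetric} if $X^T=X$. The letters $c,C,C_1,C_2$ denote positive absolute constants, independent in particular of $n$ and $k$. The values of $c$ and $C$ may change from line to line.

\section{Observers and the circle criterion}

\subsection{The plant, the observer and the margin}

Let $\Omega=(0,1)^n$. Let $\Gamma_D$ be the union of the faces $\{x_p=0\}$ and $\Gamma_N$ the union of the faces $\{x_p=1\}$. As in \cite{FT}, the plant and its output are
\begin{equation}\label{plant}
z_{tt}=\Delta z+f(z,x,t),\qquad z|_{\Gamma_D}=0,\qquad \partial_\nu z|_{\Gamma_N}=0,\qquad y=z_t|_{\Gamma_N},
\end{equation}
where $f$ is real, of class $C^1$, and $|f_z|\le g_1$. The observer $\hat z$ satisfies the same equation and Dirichlet condition, with $\partial_\nu\hat z=k(y-\hat z_t)$ on $\Gamma_N$. It is understood, again as in \cite{FT}, through its error $e=z-\hat z$, which solves
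\begin{equation}\label{err}
e_{tt}=\Delta e+g(x,t)e,\qquad e|_{\Gamma_D}=0,\qquad (\partial_\nu e+ke_t)|_{\Gamma_N}=0
\end{equation}
with a real coefficient $|g|\le g_1$. In this section the gain is any nonnegative $k\in L^\infty(\Gamma_N)$.

Set $V=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$ and
\[
a(u,v)=\ip{\nabla u}{\nabla v},\qquad b(u,v)=\int_{\Gamma_N}k\,u\bar v\,d\Gamma .
\]
By \cite[Lemma 1]{FT}, for $v\in V$,
\begin{equation}\label{wirt}
\lambda_*\|v\|^2\le\|\nabla v\|^2,\quad \lambda_*=\frac{\pi^2n}{4},\qquad\quad \int_{\Gamma_N}|v|^2d\Gamma\le\|\nabla v\|^2 .
\end{equation}
The first inequality is an equality for $v=\prod_p\sin(\pi x_p/2)$. The state $\zeta=(e,e_t)$ belongs to $\cH=V\times L^2(\Omega)$, with $\|(u,v)\|_\cH^2=\|\nabla u\|^2+\|v\|^2$. For $g=0$ the system \eqref{err} is governed by the m-dissipative operator $\cA$ defined as follows: $\cA(u,v)=(v,w)$ if $u,v\in V$, $w\in L^2(\Omega)$ and $\ip w\phi+a(u,\phi)+b(v,\phi)=0$ for all $\phi\in V$. Solutions of \eqref{err} are mild solutions.

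\begin{definition}
The \emph{Lipschitz margin} $g^*$ is the supremum of those $g_1>0$ for which there are $M,\delta>0$ such that
\begin{equation}\label{stab}
\|\zeta(t)\|_\cH\le M\ee^{-\delta(t-t_0)}\|\zeta(t_0)\|_\cH,\qquad t\ge t_0,
\end{equation}
for all solutions of \eqref{err} and all real measurable $g$ with $|g|\le g_1$. If there is no such $g_1$, then $g^*=0$.
\end{definition}

Our destabilizing coefficients will be smooth functions of $t$, and so they arise from $f=g(t)z$. All our bounds on $g^*$ therefore remain true if the definition is restricted to coefficients that come from \eqref{plant}.

\subsection{The transfer function and two auxiliary bounds}

For $h\in L^2(\Omega)$ let $u=G(s)h\in V$ be the solution of
\begin{equation}\label{G}
a(u,\phi)+s\,b(u,\phi)+s^2\ip u\phi=\ip h\phi\qquad\forall\phi\in V,
\end{equation}
whenever this problem is uniquely solvable. The operator $G(s)$ is compact on $L^2(\Omega)$ and complex symmetric, and $G(s)^*=G(\bar s)$. For the rest of this section we assume that
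\begin{equation}\label{nom}
\|\ee^{t\cA}\|\le M_0\ee^{-2\mu t},\qquad t\ge0,
\end{equation}
for some $M_0,\mu>0$; otherwise $g^*=0$. Then $(s-\cA)^{-1}(0,h)=(G(s)h,sG(s)h)$ for $\Re s\ge-\mu$. Hence, in this half-plane, $G$ is Lipschitz continuous in norm and $sG(s)$ is bounded. Define
\begin{equation}\label{r}
r=\Big(\sup_{\omega\in\R}\|G(i\omega)\|\Big)^{-1}.
\end{equation}
The supremum is attained, and $r\le\lambda_*$ because $\|G(0)\|=1/\lambda_*$. The following is the usual small-gain argument, with the constants recorded.

\begin{lemma}\label{lem:sg}
Let $0<\delta\le\mu$ and $\vartheta=g_1\sup_{\omega}\|G(-\delta+i\omega)\|<1$. Then \eqref{stab} holds with
\[
M=M_0+\frac{M_0^2g_1}{2\mu\sqrt{\lambda_*}\,(1-\vartheta)} .
\]
\end{lemma}

\begin{proof}
Take $t_0=0$, fix $t>0$, and put $[v]^2=\int_0^t\ee^{2\delta t'}\|v(t')\|^2dt'$. Let $e_0$ be the solution with the same initial data and $g=0$. By \eqref{wirt} and \eqref{nom}, $[e_0]\le M_0\|\zeta(0)\|_\cH/\sqrt{2\mu\lambda_*}$. The difference $e-e_0$ is the response to the input $ge$ of the causal system with transfer function $G$. Plancherel's theorem gives $[e-e_0]\le\vartheta[e]$, so $[e]\le[e_0]/(1-\vartheta)$. Duhamel's formula and the Cauchy--Schwarz inequality give
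$\ee^{\delta t}\|\zeta(t)\|_\cH\le M_0\|\zeta(0)\|_\cH+M_0g_1[e]/\sqrt{2\mu}$.
\end{proof}

The next lemma says that responses at well separated frequencies interact weakly, even if both are large.

\begin{lemma}\label{lem:prod}
For $0<\omega<\omega'$,
\[
\|G(i\omega)G(i\omega')\|=\|G(i\omega')G(i\omega)\|\le\frac1{r(\omega'^2-\omega^2)}\Big(2+\frac{\omega'-\omega}{\sqrt{\omega\omega'}}\Big).
\]
\end{lemma}

\begin{proof}
The two products are transposes of each other. Let $\|h\|=\|h'\|=1$, $u=G(i\omega)h$ and $v=G(-i\omega')h'$. Test the equation for $u$ with $v$, test the equation for $v$ with $u$, conjugate the latter and subtract:
\[
(\omega'^2-\omega^2)\ip uv=\ip hv-\ip u{h'}+i(\omega'-\omega)b(u,v).
\]
The imaginary part of \eqref{G} with $\phi=u$ gives $\omega\,b(u,u)\le1/r$. Likewise $\omega'b(v,v)\le1/r$. Since $\ip uv=\ip{G(i\omega')G(i\omega)h}{h'}$, the claim follows.
\end{proof}

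\subsection{A converse to the circle criterion}

\begin{theorem}\label{thm:circle}
Let $k\in L^\infty(\Gamma_N)$ be nonnegative and let \eqref{nom} hold. Then
\[
r\le g^*\le\min\{4r,\lambda_*\}.
\]
Moreover, for every $g_1>4r$ there is a coefficient $g=g(t)$ with $|g|\le g_1$, either constant or of the form $2\gamma\cos2\omega t$, for which \eqref{err} has a nonzero real solution $e\in C^\infty(\R;V)$ with
\begin{equation}\label{floq}
e(t+P)=\ee^{\varepsilon P}e(t)\qquad\text{for some }\varepsilon,P>0 .
\end{equation}
\end{theorem}

\begin{proof}
If $g_1<r$, Lemma~\ref{lem:sg} applies for small $\delta$ because $G$ is Lipschitz. So $g^*\ge r$.

The continuous function $s\mapsto s^2+\min\{a(u,u)+s\,b(u,u):u\in V,\ \|u\|=1\}$ equals $\lambda_*$ at $s=0$ and tends to $\infty$ as $s\to\infty$. Any constant $g>\lambda_*$ is its value at some $s>0$, and a real minimizer $u$ gives the solution $\ee^{st}u$. Hence $g^*\le\lambda_*$, and the theorem is proved if $\lambda_*\le4r$.

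From now on let $\lambda_*>4r$. Choose $\omega\ge0$ with $\|G(i\omega)\|=1/r$, and $u=G(i\omega)h$ with $\|u\|=1$, $\|h\|=r$. The real part of \eqref{G} gives $\lambda_*\le a(u,u)\le\omega^2+r$, so $\omega^2>3r$. For odd $m\ge1$, Lemma~\ref{lem:prod} now yields
\[
4r^2\|G(im\omega)G(i(m+2)\omega)\|\le\frac{2}{3(m+1)}\Big(1+\frac1{\sqrt{m(m+2)}}\Big).
\]
The right-hand side is less than $0.53$ for $m=1$ and less than $0.21$ for $m\ge3$. Put $G_m=G(\varepsilon+im\omega)$ and $Q_m=\gamma^2G_mG_{m+2}$. Since $G$ is bounded and Lipschitz, we can fix $\varepsilon>0$ so small that, for all $\gamma\in[0,2r]$,
\begin{equation}\label{Q}
\|Q_1\|\le\tfrac35,\qquad \|Q_m\|\le\tfrac29\quad(m\ge3),\qquad\|G_1\|>0.95/r .
\end{equation}
We seek a solution of \eqref{err} with $g=2\gamma\cos2\omega t$ in the form
\begin{equation}\label{ansatz}
e(t)=2\ee^{\varepsilon t}\Re\sum_{m=1,3,5,\dots}u_m\ee^{im\omega t}.
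\end{equation}
The equations for the harmonics are
\begin{equation}\label{hill}
u_m=\gamma G_m(u_{m-2}+u_{m+2}),\quad m=1,3,\dots,\qquad u_{-1}=\bar u_1 .
\end{equation}

We first eliminate the higher harmonics. On sequences $(X_m)_{m=3,5,\dots}$ of operators with $\|X_m\|\le1/3$, consider the map whose $m$-th component is
\[
Q_m(I-X_{m+2}^T)^{-1}=\gamma^2G_mZ_{m+2}^T,\qquad\text{where}\quad Z_m=(I-X_m)^{-1}G_m .
\]
By \eqref{Q} it maps this set to itself, with Lipschitz constant at most $\frac29\cdot\frac94=\frac12$ in the supremum norm. Its fixed point is continuous in $\gamma$. If $Z_{m+2}$ is complex symmetric, then so is $\sum_{j\ge0}(\gamma^2G_mZ_{m+2})^jG_m$. Iterating from $X=0$ therefore shows that all $Z_m$ are complex symmetric at the fixed point. Put $X_1=\gamma^2G_1Z_3=Q_1(I-X_3^T)^{-1}$, so that $\|X_1\|\le0.9$, and $Z_1=(I-X_1)^{-1}G_1$. Then $Z_1$ is compact and complex symmetric, and
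\begin{equation}\label{cf}
(I-\gamma^2G_mZ_{m+2})Z_m=G_m,\qquad m=1,3,\dots
\end{equation}

Next we choose $\gamma$. The continuous function $\gamma\mapsto\gamma\|Z_1\|$ vanishes at $0$. At $\gamma=2r$ it is at least $2r\|G_1\|/1.9>1$. Fix $\gamma\in(0,2r)$ with $\gamma\|Z_1\|=1$. The antilinear map $Sv=\gamma Z_1\bar v$ satisfies $S^2=\gamma^2Z_1Z_1^*$, which is compact, nonnegative and of norm $1$. So $S^2v=v$ for some $v\ne0$. Let $u_1=v+Sv$ if this vector is nonzero, and $u_1=iv$ otherwise. In both cases $u_1=Su_1=\gamma Z_1\bar u_1$.

Finally, put $u_m=\gamma Z_mu_{m-2}$ for $m\ge3$. Then \eqref{cf} implies \eqref{hill}. Since $\|Z_m\|\le\frac32\|G_m\|\to0$, the norms $\|u_m\|$ decay faster than any power of $m$. So do the norms $\|\nabla u_m\|$, by \eqref{hill} and the boundedness of $(s-\cA)^{-1}$ on $\Re s\ge0$. Thus \eqref{ansatz} is a nonzero solution in $C^\infty(\R;V)$. It satisfies \eqref{floq} with $P=2\pi/\omega$, and $|g|\le2\gamma<4r$.
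\end{proof}

\section{The margin of the $n$-D wave equation}

Unless stated otherwise, $k>0$ is now a constant. We write
\[
\eta(\kappa)=\frac{\kappa}{1+\kappa^2},\qquad \kappa_0=k\sqrt n,\qquad N=n\,\eta(\kappa_0),\qquad T_0=\sqrt n+k+\frac1k .
\]
This $N$ is the one in \eqref{main}. Note that $N\le n/2$, and that
\begin{equation}\label{eta}
\eta(\kappa)/\xi\le\eta(\xi\kappa)\le\xi\,\eta(\kappa)\qquad\text{for }\xi\ge1 .
\end{equation}

\subsection{A 1-D Schr\"odinger equation}

For $\kappa\ge0$ let $Lv=-v''$ on $D(L)=\{v\in H^2(0,1):v(0)=0,\ v'(1)=-i\kappa v(1)\}$. Let $\cL_\kappa$ be the operator on $L^2(\Omega)$ associated with the form $a(u,v)+i\kappa\int_{\Gamma_N}u\bar v\,d\Gamma$ on $V$; thus $L$ is the case $n=1$. The form is closed and sectorial, with nonnegative real and imaginary parts. Hence $i\cL_\kappa$ and $-\cL_\kappa$ generate contraction semigroups. On tensor products of elements of $D(L)$, the operator $\cL_\kappa$ acts as the sum of $n$ copies of $L$. Writing $U(t)=\ee^{itL}$, we obtain
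\begin{equation}\label{tensor}
\ee^{it\cL_\kappa}=U(t)^{\otimes n},\qquad \ee^{-t\cL_\kappa}=(\ee^{-tL})^{\otimes n},\qquad G(i\omega)=(\cL_{k\omega}-\omega^2)^{-1}\quad(\omega\ge0).
\end{equation}
For $u(t)=U(t)u_0$ with $u_0\in D(L)$,
\begin{equation}\label{loss}
\|u_0\|^2-\|u(\tau)\|^2=2\kappa Y(\tau)^2,\qquad Y(\tau)^2=\int_0^\tau|u(1,t)|^2dt .
\end{equation}

We will repeatedly use a windowed Fourier transform. Let $A$ be a closed operator, and let $\Phi$ be of class $C^1$ on $[0,\tau]$ and continuous with values in $D(A)$. Put $\varrho(t)=\sin(\pi t/\tau)$ and $\Psi(E)=(2\pi)^{-1/2}\int_0^\tau\varrho(t)\ee^{-iEt}\Phi(t)dt$. Integration by parts and Plancherel's theorem give
\begin{equation}\label{window}
\int_\R\|\Psi\|^2dE=\int_0^\tau\varrho^2\|\Phi\|^2dt,\qquad
\int_\R\|(A-E)\Psi\|^2dE=\int_0^\tau\|\dot\varrho\,\Phi+\varrho(\dot\Phi-iA\Phi)\|^2dt .
\end{equation}
Here $\int_0^\tau\varrho^2dt=\tau/2$ and $\int_0^\tau\dot\varrho^2dt=\pi^2/(2\tau)$.

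\begin{lemma}\label{lem:haut}
Let $\Lambda>0$, and let $Q\ge0$ be a bounded operator on $L^2(0,1)$ such that
\begin{equation}\label{hyp}
\ip{Qv}v\le2\min\Big\{\|v\|^2,\frac{\|v'\|^2+|\lambda|\|v\|^2}{\Lambda}\Big\}+\frac{\|(L-\lambda)v\|^2}{\Lambda}
\end{equation}
for all $v\in D(L)$ and $\lambda\in\R$. Then for every $\tau>0$ and every unit vector $u_0\in D(L)$ there is $t\in[0,\tau]$ with
\[
\ip{Qu(t)}{u(t)}\le\frac8\tau\Big(1+\frac{\kappa^2}\Lambda\Big)Y(\tau)^2+\frac{50}{\Lambda\tau^2}.
\]
\end{lemma}

\begin{proof}
Put $F=(L-\lambda)v$. We claim that
\begin{equation}\label{ode}
\|v'\|^2+|\lambda|\|v\|^2\le2(\kappa^2+|\lambda|)|v(1)|^2+2\|F\|^2 .
\end{equation}
For $\lambda\le0$ the left-hand side equals $\Re\ip Fv\le\|F\|\|v'\|$, so it is at most $\|F\|^2$. For $\lambda>0$ the function $p=|v'|^2+\lambda|v|^2$ satisfies $|p'|\le2|F|\sqrt p$. Hence $\sqrt p\le\sqrt{p(1)}+\|F\|$ on $[0,1]$, and \eqref{ode} follows.

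Use the second entry of the minimum in \eqref{hyp} if $|\lambda|\le\Lambda$, and the first one otherwise. With \eqref{ode} this gives
\[
\ip{Qv}v\le4(1+\kappa^2/\Lambda)|v(1)|^2+5\|(L-\lambda)v\|^2/\Lambda .
\]
Apply this to $v=\Psi(\lambda)$ with $\Phi=u$ and $A=L$, and integrate in $\lambda$. By \eqref{window},
\[
\int_0^\tau\varrho^2\ip{Qu}u\,dt\le4(1+\kappa^2/\Lambda)Y(\tau)^2+\frac{5\pi^2}{2\Lambda\tau}.
\]
Divide by $\tau/2$ and note that $5\pi^2<50$.
\end{proof}

\begin{lemma}\label{lem:cost}
For $\kappa>0$ and $0<\tau\le1$, we have $\|U(\tau)\|\le\exp\big(-\eta(\kappa)\ee^{-2500/\tau}\big)$.
\end{lemma}

\begin{proof}
Let $u_0\in D(L)$ be a unit vector, $R=50/\tau$ and $\tilde Y=(1+\kappa^2)^{1/2}Y(\tau)$. By \eqref{loss} and density it suffices to prove $\tilde Y\ge\ee^{-25R}$.

Consider the orthonormal basis $\sqrt2\sin\xi_jx$, $\xi_j=(j-\frac12)\pi$. Let $\Pi$ be the orthogonal projection onto the modes with $\xi_j>R$. Then $\|\Pi v\|^2\le\min\{\|v\|^2,\|v'\|^2/R^2\}$ on $D(L)$. Lemma~\ref{lem:haut} with $Q=\Pi$, $\Lambda=R^2$ and the interval $[0,\tau/2]$ gives $t_1\le\tau/2$ such that
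\begin{equation}\label{high}
\|\Pi u(t_1)\|^2\le R\tilde Y^2+0.08 .
\end{equation}

For the remaining modes we use the entire functions $F_t(\xi)=\int_0^1u(x,t)\sin\xi x\,dx$, which satisfy $|F_t(\xi)|\le\ee^{|\Im\xi|}$. Two integrations by parts give
$\partial_tF_t=i\xi^2F_t+i(\xi\cos\xi+i\kappa\sin\xi)u(1,t)$. Therefore
\[
F_{t_1}(\xi)=\ee^{-i\xi^2\tau/2}F_{t_1+\tau/2}(\xi)-i(\xi\cos\xi+i\kappa\sin\xi)\int_0^{\tau/2}\ee^{-i\xi^2t}u(1,t_1+t)\,dt .
\]
Let $\xi_c=2R(1-i)$. On the disc $|\xi-\xi_c|\le R$ we have $\Im\xi^2\le-2R^2$, $|\Im\xi|\le3R$ and $|\xi|\le4R$. So on this disc
\[
|F_{t_1}|\le\ee^{3R}\big(\ee^{-50R}+5R\tilde Y\big)\le\ee^{5R}\big(\ee^{-50R}+\tilde Y\big).
\]
On the concentric disc of radius $16R$ we have $|F_{t_1}|\le\ee^{18R}$. By Hadamard's three circles theorem, $|F_{t_1}|^2\le\ee^{23R}(\ee^{-50R}+\tilde Y)$ on the concentric disc of radius $4R$, which contains $[0,R]$. At most $R$ of the $\xi_j$ lie in $[0,R]$, so
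\[
\|(I-\Pi)u(t_1)\|^2\le\ee^{24R}\big(\ee^{-50R}+\tilde Y\big).
\]
Also $\|u(t_1)\|^2\ge1-\tilde Y^2$ by \eqref{loss}. Together with \eqref{high}, this gives
\[
1\le(R+1)\tilde Y^2+0.08+\ee^{-26R}+\ee^{24R}\tilde Y .
\]
Since $R\ge50$, this is impossible if $\tilde Y<\ee^{-25R}$.
\end{proof}

\subsection{Upper bounds on the transfer function}

\begin{lemma}\label{lem:res}
For $\kappa>0$ and $E\in\R$ the operator $\cL_\kappa-E$ is invertible. The norm $\rho(\kappa,E)$ of its inverse satisfies
\begin{align}
\rho(\kappa,E)&\le C/\log\big(1+n\,\eta(\kappa)\big),\label{res1}\\
\rho(\kappa,E)&\le\max\{\kappa/\kappa',\kappa'/\kappa\}\,\rho(\kappa',E),\qquad\kappa'>0.\label{harn}
\end{align}
\end{lemma}

\begin{proof}
Put $x=n\,\eta(\kappa)$. By \eqref{tensor} and Lemma~\ref{lem:cost}, the semigroup $\ee^{it\cL_\kappa}$ is exponentially stable, and for every $\tau\in(0,1]$
\[
\rho(\kappa,E)\le\int_0^\infty\|U(t)\|^ndt\le\frac{\tau}{1-\exp(-x\ee^{-2500/\tau})}\le\tau\Big(1+\frac{\ee^{2500/\tau}}x\Big).
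\]
Taking $\tau=2500/\log x$ if $\log x\ge2500$, and $\tau=1$ otherwise, we obtain \eqref{res1}.

Write $\rho=\rho(\kappa,E)$ and $\rho'=\rho(\kappa',E)$. For unit vectors $h,h'$ let $u=(\cL_\kappa-E)^{-1}h$ and $v=(\cL_{\kappa'}^*-E)^{-1}h'$. As in Lemma~\ref{lem:prod},
\[
\ip hv-\ip u{h'}=i(\kappa-\kappa')\int_{\Gamma_N}u\bar v\,d\Gamma,\qquad
\kappa\int_{\Gamma_N}|u|^2d\Gamma\le\rho,\qquad\kappa'\int_{\Gamma_N}|v|^2d\Gamma\le\rho'.
\]
Hence $|\rho-\rho'|/\sqrt{\rho\rho'}\le|\kappa-\kappa'|/\sqrt{\kappa\kappa'}$. This implies \eqref{harn}, since $x\mapsto x-1/x$ is increasing.
\end{proof}

The bound \eqref{res1} with $\kappa=k\omega$ deteriorates as $\omega\to\infty$. The next lemma covers the high frequencies.

\begin{lemma}\label{lem:hf}
For all $\omega\in\R$, we have $|\omega|\,\|G(i\omega)\|\le250\,T_0$.
\end{lemma}

\begin{proof}
For $|\omega|\le1$ the real part of \eqref{G} gives $\|G(i\omega)\|\le1/(\lambda_*-1)\le1$. By symmetry we may therefore assume $\omega\ge1$. Put
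\[
\kappa=k\omega,\qquad\Lambda=\omega^2,\qquad\tau=25T_0/\omega,\qquad W=\ee^{-L/\Lambda},\qquad Q=I-W^*W .
\]
For $v\in D(L)$ we have $0\le\ip{Qv}v\le\|v\|^2$ and
\[
\ip{Qv}v\le2\|v\|\|v-Wv\|\le\frac{2\|v\|\|Lv\|}\Lambda\le\frac{2|\lambda|\|v\|^2+\|v'\|^2+\|(L-\lambda)v\|^2}{\Lambda}.
\]
So \eqref{hyp} holds. Since $T_0\ge(1+k^2)/k$ and $T_0^2\ge n$, Lemma~\ref{lem:haut} gives, for each unit vector $u_0\in D(L)$, a time $t\le\tau$ with $\ip{Qu(t)}{u(t)}\le2\kappa Y(\tau)^2+0.08/n$. The operators $W$ and $U(t)$ commute, so $\|Wu(t)\|\le\|Wu_0\|$. By \eqref{loss},
\[
\ip{Qu_0}{u_0}\le\ip{Qu(t)}{u(t)}+2\kappa Y(\tau)^2\le2\big(1-\|U(\tau)u_0\|^2\big)+0.08/n .
\]
Rearranging, we arrive at the operator inequality
\[
U(\tau)^*U(\tau)\le\Big(1+\frac{0.08}n\Big)\frac{I+W^*W}2 .
\]
Inequalities between nonnegative operators are preserved by tensor powers. Also, for $x_1,\dots,x_n\in[0,1]$,
\[
\prod_{p=1}^n\frac{1+x_p}2\le\frac12\Big(1+\prod_{p=1}^nx_p\Big);
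\]
to see this, expand the product, pair complementary monomials $x,x'$, and use $x+x'\le1+xx'$. The spectral theorem and \eqref{tensor} now give, for unit vectors $w\in D(\cL_\kappa)$,
\begin{equation}\label{key}
\|\ee^{i\tau\cL_\kappa}w\|^2\le\tfrac12\ee^{0.08}\big(1+\|\ee^{-\cL_\kappa/\Lambda}w\|^2\big).
\end{equation}
Suppose that $\sigma=\|(\cL_\kappa-\omega^2)w\|\le1/(10\tau)$. Duhamel's formula gives $\|\ee^{i\tau\cL_\kappa}w\|\ge1-\sigma\tau\ge0.9$. As $1/\Lambda\le\tau$, it also gives $\|\ee^{-\cL_\kappa/\Lambda}w\|\le\ee^{-1}+\sigma/\Lambda\le0.47$. Then \eqref{key} implies $0.81\le0.67$, which is false. Hence $\|G(i\omega)\|\le10\tau$.
\end{proof}

\begin{lemma}\label{lem:decay}
The bound \eqref{nom} holds with $M_0=5$ and $\mu=c/T_0$.
\end{lemma}

\begin{proof}
We use Wei's theorem \cite[Theorem 1.3]{Wei}: if $\cA$ is m-dissipative in a Hilbert space and $\|(i\omega-\cA)\zeta\|\ge\psi\|\zeta\|$ for all $\omega\in\R$ and $\zeta\in D(\cA)$, then $\|\ee^{t\cA}\|\le\ee^{\pi/2-\psi t}$. It suffices to verify its hypothesis with $\psi=c/T_0$.

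Let $\zeta=(u,v)$, $(i\omega-\cA)\zeta=(h_0,h_1)$ and $d=\|(h_0,h_1)\|_\cH$. Then $i\omega u=v+h_0$ and
\begin{equation}\label{weak}
i\omega\ip v\phi+a(u,\phi)+b(v,\phi)=\ip{h_1}\phi\qquad\forall\phi\in V .
\end{equation}
Multiply \eqref{weak} by $i\omega$, eliminate $u$, and take $\phi=G(-i\omega)v$. This gives $\|v\|^2=i\omega\ip{h_1}\phi-a(h_0,\phi)$. The real part of the equation for $\phi$ gives $\|\nabla\phi\|^2\le\omega^2\|\phi\|^2+\|v\|\|\nabla\phi\|$, so $\|\nabla\phi\|\le|\omega|\|\phi\|+\|v\|$. Lemma~\ref{lem:hf} then yields $\|v\|\le CT_0d$.

Next take $\phi=u$ in \eqref{weak}:
\[
a(u,u)=\ip{h_1}u+\ip v{v+h_0}-b(v,u).
\]
Here $b(v,v)=\Re\ip{(h_0,h_1)}\zeta_\cH\le d\|\zeta\|_\cH$, and $b(u,u)\le k\|\zeta\|_\cH^2$ by \eqref{wirt}. Thus
\[
\|\zeta\|_\cH^2\le2d\|\zeta\|_\cH+2\|v\|^2+\sqrt{kd}\,\|\zeta\|_\cH^{3/2}.
\]
Since $k\le T_0$, Young's inequality gives $\|\zeta\|_\cH\le CT_0d$.
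\end{proof}

\subsection{Wave packets and lower bounds on the transfer function}

We construct packets that stay away from the measured end for a time of order $1/J$, up to an error of order $\ee^{-J}$. For an integer $J\ge1$ let
\[
\lambda_0=\big(20\pi(2J+2)\big)^2\le C_1J^2,\qquad\varphi(x)=\mathrm{const}\cdot\ee^{i\sqrt{\lambda_0}\,x}\sin^{2J+2}\pi x,\qquad\|\varphi\|=1 .
\]
The function $\varphi$ is a combination of exponentials $\ee^{i\xi x}$ with $|\xi-\sqrt{\lambda_0}|\le\sqrt{\lambda_0}/20$. Their frequencies are $2\pi$ apart, so they are orthogonal on $(0,1)$. The derivatives of $\varphi$ up to order $2J+1$ vanish at both ends. For every $\kappa\ge0$ we therefore have $L^j\varphi=(-1)^j\varphi^{(2j)}\in H_0^2(0,1)$ for $j\le J$, and
\begin{equation}\label{bern}
\|L^j\varphi\|\le(2\lambda_0)^j\quad(j\le J+1),\qquad\|(L-\lambda_0)\varphi\|\le\lambda_0/8 .
\end{equation}
Let $u(t)=U(t)\varphi$. Its Taylor polynomial $w(t)=\sum_{j<J}(itL)^j\varphi/j!$ lies in $H_0^2(0,1)$ and does not depend on $\kappa$. For $0\le t\le\tau_J=1/(2\ee^2C_1J)$ we have $(2\lambda_0t)^J/J!\le(J/\ee^2)^J/J!\le\ee^{-J}$. Taylor's formula and \eqref{bern} give, for such $t$,
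\begin{equation}\label{taylor}
\|u-w\|\le\ee^{-J},\qquad\|L(u-w)\|\le2\lambda_0\ee^{-J},\qquad\|\dot w-iLw\|\le2\ee^2\lambda_0\ee^{-J}.
\end{equation}

\begin{lemma}\label{lem:up}
For constant $k>0$, we have $r\le C\log(1+N)$.
\end{lemma}

\begin{proof}
Take $J=\lceil\log(1+N)\rceil$, $E_0=n\lambda_0$, $\kappa=k\sqrt{E_0}$ and $\tau=c_0/\log(1+N)$, where $c_0$ is a small absolute constant.

For $v\in D(L)$ we have $|v(1)|\le\|v'\|\le\|Lv\|$ and $\kappa|v(1)|=|v'(1)|\le\|v'\|+\|v''\|$. Hence $(1+\kappa^2)|v(1)|^2\le5\|Lv\|^2$. If $N>1$, then $\tau\le\tau_J$ for small $c_0$, and we apply this to $v=u-w$, using \eqref{taylor} and $w(1,t)=0$. If $N\le1$, then $J=1$, and we apply it to $v=u$, using $\|Lu(t)\|\le2\lambda_0$. In both cases
\[
(1+\kappa^2)|u(1,t)|^2\le C\lambda_0^2\ee^{-2J},\qquad0\le t\le\tau .
\]
By \eqref{eta}, $\eta(\kappa)\le\sqrt{\lambda_0}\,N/n$. So \eqref{loss} gives, on $[0,\tau]$,
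\[
1-\|u(t)\|^2\le C\frac Nn\lambda_0^{5/2}\ee^{-2J}\tau\le C\frac Nn\ee^{-J}\tau\le\frac{Cc_0}n\cdot\frac{N}{(1+N)\log(1+N)}\le\frac1{2n},
\]
provided that $c_0$ is small.

The function $\Phi=u^{\otimes n}$ solves $\dot\Phi=i\cL_\kappa\Phi$. On $[0,\tau]$ it satisfies $\frac12\le\|\Phi\|^2\le1$ and, by \eqref{bern}, $\|(\cL_\kappa-E_0)\Phi\|\le E_0/8$. From \eqref{window} we obtain
\[
\int_\R\Big(\frac{\tau^2}{4\pi^2}\|(\cL_\kappa-E)\Psi\|^2+\frac{16}{E_0^2}\|(\cL_\kappa-E_0)\Psi\|^2\Big)dE\le\frac\tau8+\frac\tau8\le\int_\R\|\Psi\|^2dE .
\]
So there is $E\in\R$ with $\Psi=\Psi(E)\ne0$ and
\[
\|(\cL_\kappa-E)\Psi\|\le\frac{2\pi}\tau\|\Psi\|,\qquad\|(\cL_\kappa-E_0)\Psi\|\le\frac{E_0}4\|\Psi\| .
\]
In particular $\rho(\kappa,E)\ge\tau/(2\pi)$ and $|E-E_0|\le E_0/4+2\pi/\tau$.

If $2\pi/\tau\ge E_0/4$, then $r\le\lambda_*\le E_0\le8\pi/\tau$. Otherwise $E_0/2\le E\le3E_0/2$. For $\omega=\sqrt E$, the numbers $k\omega$ and $\kappa$ then differ by a factor of at most $\sqrt2$. By \eqref{harn}, $\|G(i\omega)\|=\rho(k\omega,E)\ge\tau/(2\sqrt2\pi)$. In both cases $r\le8\pi/\tau$.
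\end{proof}

\begin{lemma}\label{lem:var}
If $k\in L^\infty(\Gamma_N)$ is nonnegative and \eqref{nom} holds, then $r\le C\log(1+n)$.
\end{lemma}

\begin{proof}
Take $J=\lceil2\log(1+n)\rceil$, $\tau=\tau_J$ and $\Phi=w^{\otimes n}\in H_0^2(\Omega)$. Use \eqref{taylor} with $\kappa=0$, when $U(t)$ is unitary. It gives $\big|\|w\|-1\big|\le(1+n)^{-2}$. Hence, on $[0,\tau]$,
\[
\tfrac34\le\|\Phi\|\le\ee^{1/4},\qquad\|\dot\Phi+i\Delta\Phi\|\le CnJ^2\ee^{-J}\le C .
\]
By \eqref{window} with $A=-\Delta$, there are $E\in\R$ and $0\ne\Psi\in H_0^2(\Omega)$ such that $h=-(\Delta+E)\Psi$ satisfies $\|h\|\le CJ\|\Psi\|$. The function $\Psi$ satisfies the boundary conditions whatever $k$ is. If $E\ge0$, then $\Psi=G(i\sqrt E)h$, so $r\|\Psi\|\le\|h\|$. If $E<0$, then $r\|\Psi\|\le\lambda_*\|\Psi\|\le\|h\|$ by \eqref{wirt}.
\end{proof}

\subsection{The logarithmic law}

\begin{theorem}\label{thm:log}
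There are absolute constants $c,C>0$ such that the following holds for every $n\ge1$.

\noindent(i) For every constant gain $k>0$,
\[
c\log(1+N)\le r\le g^*\le4r\le C\log(1+N),\qquad N=\frac{n^{3/2}k}{1+nk^2}.
\]
(ii) For every nonnegative $k\in L^\infty(\Gamma_N)$, $g^*\le C\log(1+n)$. The constant gain $k=n^{-1/2}$ achieves $g^*\ge c\log(1+n)$.
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:decay}, Theorem~\ref{thm:circle} applies. In view of Lemma~\ref{lem:up}, only the first inequality remains to be proved. Write $\omega=\xi\sqrt n$ with $\xi\ge0$, and $\sigma=1/\|G(i\omega)\|$. We must show that $\sigma\ge c\log(1+N)$.

If $\xi\le1$, then $\sigma\ge\lambda_*-n\ge n\ge\log(1+N)$. For $\xi\ge1$, \eqref{res1} and Lemma~\ref{lem:hf} give
\begin{equation}\label{two}
\sigma\ge c\log\big(1+n\,\eta(\xi\kappa_0)\big),\qquad\qquad\sigma\ge\frac{c\,\xi}{1+\kappa_0/n+1/\kappa_0}.
\end{equation}
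We will use the inequalities $\log(1+N)\le\min\{N,\sqrt N\}$ and $\log(1+\sqrt N/2)\ge\frac14\log(1+N)$.

Suppose that $\kappa_0\ge1$. Since $\kappa_0/n\le1/N$, the second bound in \eqref{two} gives $\sigma\ge c\,\xi\min\{1,N\}$. This suffices if $N\le1$ or $\xi\ge\sqrt N$. If $1\le\xi\le\sqrt N$, then $n\,\eta(\xi\kappa_0)\ge N/\xi\ge\sqrt N$ by \eqref{eta}, and the first bound suffices.

Suppose that $\kappa_0\le1$, and put $\kappa=\xi\kappa_0$. The second bound gives $\sigma\ge c\kappa$, which suffices if $\kappa\ge\sqrt n$. If $1\le\kappa\le\sqrt n$, then $n\,\eta(\kappa)\ge\sqrt n/2\ge\sqrt N/2$. If $\kappa\le1$, then $n\,\eta(\kappa)\ge N$, because $\eta$ increases on $[0,1]$. In the last two cases the first bound suffices.

(ii) If \eqref{nom} fails, then $g^*=0$. Otherwise apply Theorem~\ref{thm:circle} and Lemma~\ref{lem:var}. For $k=n^{-1/2}$ we have $N=n/2$, and (i) applies.
\end{proof}

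\begin{remark}\label{rem:LMI}
Let us compare Theorem~\ref{thm:log} with the LMIs $\Psi_1\le0$, $\Psi_2\le0$ of \cite[Theorem 1]{FT}, whose decision variables include $\chi>0$. The first LMI means $\chi\le k/(1+nk^2)$. Evaluate the quadratic form of $\Psi_2$ at the vector $(\pi\sqrt n/2,\ g_1/(2\chi),\ 1)$. The S-procedure multiplier cancels and the terms containing the decay rate are nonnegative, so
\begin{equation}\label{LMI}
\frac{g_1^2}{4\chi^2}+(\pi n+n-1)g_1\le\frac{\pi^2n}4 .
\end{equation}
Hence the LMIs require $g_1<\pi/4$ and $g_1\le\pi N/n$. For every fixed $k$, the certified bound tends to zero as $n\to\infty$, while the true margin tends to infinity. For $k=n^\alpha$, the number $N$ is of order $n^{1-|\alpha+1/2|}$. So the margin is unbounded in $n$ exactly when $-3/2<\alpha<1/2$.
\end{remark}

\begin{remark}
The absolute constants produced by the proof of Theorem~\ref{thm:log} are far too crude for design in low dimensions. For given $n$ and $k$ one should use Theorem~\ref{thm:circle}, which locates $g^*$ within a factor $4$ from the single quantity \eqref{r}.
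\end{remark}

\begin{example}
Let $n=1$ and $k=1$. The integral kernel of $G(i\omega)$ is
\[
\omega^{-1}\sin(\omega\min\{x,x'\})\,\ee^{-i\omega\max\{x,x'\}} .
\]
Its modulus is at most $\min\{x,x'\}$, the kernel of $G(0)$. Therefore $r=\lambda_*$, and Theorem~\ref{thm:circle} gives the exact margin $g^*=\pi^2/4\approx2.47$. No other gain does better. By \eqref{LMI}, the LMIs require $g_1\le\pi(\sqrt2-1)/2\approx0.65$.
\end{example}

\section{Forward and backward observers}

We return to the recovery of $\zeta_0=(z,z_t)|_{t=t_0}$ from the output on $[t_0,t_0+T]$, by the algorithm of \cite{RTW,FT}. A cycle consists of a forward run of the observer, followed by a backward run with the gain $-k$ from the state reached at $t_0+T$. The first cycle starts from zero, and each further cycle starts from the result of the previous one. The forward error solves \eqref{err}. The backward error solves \eqref{err} with $k$ replaced by $-k$, and possibly with another coefficient bounded by $g_1$. Let $\zeta^{b(m)}(t_0)$ be the error in the initial state after $m$ cycles.

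\begin{theorem}\label{thm:alg}
Let $k>0$ be constant.

\noindent(i) If $g_1\le\theta r$ with $0<\theta<1$, then \eqref{stab} holds with
\[
\delta=\frac{c(1-\theta)}{T_0},\qquad M=C\Big(1+\frac{g_1T_0}{(1-\theta)\sqrt n}\Big),
\]
and $\|\zeta^{b(m)}(t_0)\|_\cH\le(M\ee^{-\delta T})^{2m}\|\zeta_0\|_\cH$. In particular, if $n^{-1/2}\le k\le1$ and $g_1\le c\log(1+n)$, then the algorithm converges geometrically, for every initial state, whenever
\[
T\ge C\sqrt n\,\log\log(n+15).
\]
(ii) If $g_1>4r$, then there are $f=g(t)z$ with $|g|\le g_1$, an initial state $\zeta_0$, and times $T_j\to\infty$ such that the error $\|\zeta^{b(1)}(t_0)\|_\cH$ for $T=T_j$ grows exponentially in $T_j$.
\end{theorem}

\begin{proof}
(i) Let $\mu$ be as in Lemma~\ref{lem:decay}, and put $\delta_0=\min\{\mu,1/(20k)\}\ge c/T_0$. Consider $s=-\sigma+i\omega$ with $0\le\sigma\le\delta_0$. Then $\|(s-\cA)^{-1}\|\le5/\mu$, so both $\|G(s)\|$ and $|s|\|G(s)\|$ are at most $5/\mu$. For unit vectors $h,h'$ put $u=G(s)h$ and $v=G(\bar s)h'$. Differentiating \eqref{G} in $s$ gives
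\begin{equation}\label{der}
\ip{G'(s)h}{h'}=-2s\ip uv-b(u,v).
\end{equation}
If $|\omega|\ge1$, the imaginary part of \eqref{G} with $\phi=u$ gives $b(u,u)\le\|G(s)\|+2\sigma\|G(s)\|^2\le11\|G(s)\|$. If $|\omega|\le1$, the real part and \eqref{wirt} give $(1-\frac1{20}-\frac4{\pi^2})a(u,u)\le\|G(s)\|$, whence $b(u,u)\le2k\|G(s)\|$. The same bounds hold for $v$. So \eqref{der} yields $\|G'(s)\|\le C_2T_0\|G(s)\|$, and Gronwall's inequality gives
\[
\|G(-\sigma+i\omega)\|\le\ee^{C_2T_0\sigma}/r .
\]
Choose $\delta=c(1-\theta)/T_0$ with $c$ so small that $\delta\le\delta_0$ and $C_2T_0\delta\le(1-\theta)/2$. Then in Lemma~\ref{lem:sg} we have $\vartheta\le\theta\ee^{(1-\theta)/2}\le2\theta/(1+\theta)$, so $1-\vartheta\ge(1-\theta)/2$. This proves \eqref{stab} with the stated $M$.

After time reversal the backward error also solves a system of the form \eqref{err}. Each run therefore multiplies the norm of the error by at most $M\ee^{-\delta T}$.

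If $n^{-1/2}\le k\le1$, then $N\ge\sqrt n/2$ and $T_0\le3\sqrt n$. By Theorem~\ref{thm:log}, the condition $g_1\le c\log(1+n)$ allows $\theta=1/2$. Then $\delta\ge c/\sqrt n$ and $M\le C\log(2+n)$, and the last assertion follows.

(ii) Take $g$ and $e$ from Theorem~\ref{thm:circle}, and put $\zeta_0=(e,e_t)|_{t=t_0}$. The first forward error is then $e$.

We claim that $b(e(t_1),e(t_1))>0$ for some $t_1$. Otherwise $e$ and $\partial_\nu e$ vanish on $\Gamma_N$ for all $t\in\R$. Expand $e$ in the basis $\prod_{p\ge2}\sqrt2\sin((j_p-\frac12)\pi x_p)$. Each coefficient solves a 1-D wave equation in $(x_1,t)$ with a bounded potential and zero Cauchy data on the line $x_1=1$. Exchanging the roles of $x_1$ and $t$ shows that it vanishes. This contradicts $e\ne0$.

Let $e^b$ be the first backward error, and set
\[
B(t)=\ip{e_t}{e^b}-\ip e{e^b_t}+b(e,e^b).
\]
Test the equation for $e^b$ with $e\in C^\infty(\R;V)$, and the equation for $e$ with $e^b$. Since the two gains are opposite and the coefficient $g$ is the same, this shows that $B$ is constant. At $t_0+T$ the two errors have the same state, so $B=b(e,e)$ there. At $t_0$, \eqref{wirt} gives $|B|\le(2+k)\|\zeta_0\|_\cH\|\zeta^{b(1)}(t_0)\|_\cH$. For $T_j=t_1-t_0+jP$ with $j$ large, \eqref{floq} now gives
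\[
\|\zeta^{b(1)}(t_0)\|_\cH\ge\frac{b(e(t_1),e(t_1))}{(2+k)\|\zeta_0\|_\cH}\,\ee^{2\varepsilon jP}.\qedhere
\]
\end{proof}

\begin{remark}
Part (ii) rules out any bound on the errors of the algorithm that is uniform in $T$, such as the one in \cite[Theorem 2(ii)]{FT}. It is a statement about one cycle. We do not claim that the iterates diverge as $m\to\infty$ for a fixed $T$.
\end{remark}

\section{Conclusions}

The largest Lipschitz constant tolerated by the boundary observer on the unit hypercube has been determined up to absolute factors, for all dimensions and all constant positive gains. It grows logarithmically with the dimension for a fixed gain, and a bounded nonnegative gain that varies along the boundary cannot give a higher order. The circle criterion captures the margin within a factor $4$, whereas the ratio of the margin to the bound certified by the LMIs of \cite{FT} is unbounded. The sharp constant in front of the logarithm, and the best constant in the converse to the circle criterion, remain to be found.

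\end{document}
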